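# Risk-Averse Two-Stage Stochastic Program with Independent Sources of Distributional Ambiguity and Supermodular Recourse

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang and Guan showed that the worst-case expectation over one $L^1$ ball is a convex combination of a conditional value-at-risk and the worst-case cost. In this paper, we extend their theorem to any number of independent random blocks, discrete or continuous, each with its own $L^1$ ball. The resulting ambiguity set is nonconvex. We assume that the cost is a continuous supermodular function of one bounded score per block, and show that the worst-case expectation equals the value of an explicit infinite-dimensional convex program. With one block, every bounded cost satisfies the assumption and the program reduces to their formula. For finite ordered supports, we then determine exactly which compact convex sets can replace the $L^1$ ball. The reformulation is exact if the set's worst-case expectation is supermodular in the increments of the cost. For every other set it can fail, and the problem is NP-hard to approximate even for pairwise supermodular costs. Finally, for the sets on the positive side and a convex first stage, we give a sampling algorithm that attains additive error $\delta$ with a number of arithmetic operations and oracle calls polynomial in the dimensions, the cost scale, and $1/\delta$.

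*Key words:* stochastic optimization; distributional ambiguity; independence; supermodularity

# 1 Introduction

A risk-averse two-stage stochastic program (RTSP) with distributional ambiguity takes the form

$$\text{(RTSP)}\qquad \min_{x\in X}\ c^\top x+\sup_{\mathbb P\in\mathcal D}\mathbb E_{\mathbb P}[Q(x,\xi)],\tag{1}$$

where $x$ is the first-stage decision, $Q(x,\xi)$ is the optimal recourse cost under outcome $\xi$, and $\mathcal D$ is a confidence set for the distribution of $\xi$. Jiang and Guan [12] take $\mathcal D$ to be the set of densities within $L^1$ distance $d$ of the density of a nominal distribution $\mathbb P^0$. For $d\in[0,2)$, their main theorem states that

$$\sup_{\mathbb P\in\mathcal D}\mathbb E_{\mathbb P}[g(\xi)]=(1-d/2)\,\mathrm{CVaR}^{\mathbb P^0}_{d/2}[g(\xi)]+(d/2)\operatorname*{ess\,sup}_{\xi}g(\xi),\tag{2}$$

where CVaR is the conditional value-at-risk. For $d\ge2$, the value is the essential supremum.

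Formula (2) cannot use the knowledge that $\xi=(\xi_1,\dots,\xi_K)$ consists of independent blocks, such as demands in different periods or locations. The natural confidence set is then

$$\mathcal D=\{\mathbb P_1\otimes\dots\otimes\mathbb P_K:\ \mathbb P_k\in\mathcal D_k,\ k=1,\dots,K\}.\tag{3}$$

Enclosing (3) in a single ball can overstate the worst-case expectation by a factor exponential in $K$ (see Section 4.2). On the other hand, (3) is nonconvex, so the Lagrangian argument behind (2) does not apply to it.

Three lines of work are relevant. The first extends (2) to other convex sets. For example, [23] treats general $\varphi$-divergences, [20] identifies the scenarios that determine the value, and [3] allows bounded perturbations of the outcomes. See [14] for a survey and [7] for a recent finite-space treatment.

The second line studies independence. In [10], a Frank–Wolfe method finds local solutions. In [19], mean and dispersion information yields one distribution that is worst for all convex costs. The closest works, [5], [6], and [13], concern products of Wasserstein balls. Exact duality is proved in [5] for additively or multiplicatively separable costs, and [5] and [6] handle other costs by convex outer approximations. For identically distributed blocks, [13] constructs a hierarchy of relaxations that converges for concave costs.

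The third line exploits supermodular costs when the dependence among blocks is unrestricted [1, 15, 18]. There the worst case is typically a comonotone distribution, which independence rules out.

In this paper, we keep independence and allow supermodular costs that are neither separable, monotone, convex, nor concave. To our knowledge, no exact convex reformulation or polynomial algorithm was known for products of $L^1$ balls in this setting. Our contributions are the following.

- We derive an exact convex reformulation for products of $L^1$ balls, with general distributions and a cost that is a continuous supermodular function of one bounded score per block (Theorem 1). The case $K=1$ is (2) for all bounded costs.
- For finite ordered supports, we characterize the compact convex sets for which the reformulation is exact for all supermodular costs, and prove NP-hardness for every other set (Theorem 2). The hard sets include small type-1 Wasserstein, Kullback–Leibler, and $\chi^2$ balls around a fully supported distribution on three or more points.
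- For the sets on the positive side, supermodular recourse, and a convex first stage, we give a randomized polynomial scheme with additive error in an oracle model (Theorem 3). It extends to $L^1$ balls of continuous distributions when the cost is Lipschitz in the scores.

Several tools are borrowed. Lemma 2 adapts the greedy construction of Edmonds and Lovász [9, 16], extended to continuous domains in [2]. Our reformulation can be viewed as the dual of a non-signaling relaxation from team theory [21]. Lemma 4 is a form of the parallelogram property of Dziewulski and Quah [8], who use it for comparative statics. The pattern "exact relaxation or reduction from Max-Cut" follows Thapper and Živný [24], whose dichotomy concerns fixed finite domains and explicitly listed cost terms.

Section 2 presents the reformulation and the characterization, and Section 3 presents the algorithm. Section 4 gives two analytical examples, and Section 5 concludes. Supporting proofs are in the appendices.

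# 2 Risk-Averse Two-Stage Stochastic Program with Independent Blocks

In this section, we fix $x$ and write $g(\xi)$ for the cost. Block $\xi_k$ takes values in a $\sigma$-finite measure space $(\Omega_k,\mu_k)$, where $\mu_k$ is typically Lebesgue or counting measure. We write $\vee$ and $\wedge$ for componentwise maximum and minimum. A function $G$ is *supermodular* if $G(t\vee t')+G(t\wedge t')\ge G(t)+G(t')$ for all $t,t'$. On a finite product of subsets of $\mathbb R$, this is equivalent to increasing differences in every pair of coordinates [25]. We make the following assumption.

**(A1)** $g(\xi)=G(u_1(\xi_1),\dots,u_K(\xi_K))$. Each *score* $u_k:\Omega_k\to\mathbb R$ is bounded and measurable, with $\mu_k$-essential range $I_k$. The function $G$ is continuous and supermodular on the compact set $I=\prod_k I_k$.

After a change on a null set, $u_k$ takes values in $I_k$. For bounded scalar blocks one may take $u_k(\xi_k)=\xi_k$. We put

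$$M=\max_I|G|,\qquad \omega(\eta)=\max\{|G(t)-G(t')|:\ t,t'\in I,\ \|t-t'\|_\infty\le\eta\}.$$

Thus $\omega\le2M$, and $\omega(\eta)\to0$ as $\eta\to0$.

## 2.1 Confidence Set Construction

Given a nominal density $f_k^0$ and a radius $d_k\ge0$, we use the confidence set of [12] in each block:

$$\mathcal D_k=\Big\{\mathbb P_k:\ f_k=d\mathbb P_k/d\mu_k,\ \int_{\Omega_k}|f_k-f_k^0|\,d\mu_k\le d_k\Big\}.\tag{4}$$

Let $\epsilon_k=\min\{d_k/2,1\}$. Let $\nu_k$ be the nominal law of $u_k$, with quantile function

$$q_k(w)=\min\{r\in I_k:\nu_k((-\infty,r])\ge w\},\qquad w\in[0,1].$$

We describe distributions by how they are simulated. A *generator* is a Borel map $a_k:[0,1]\to I_k$, and a *profile* is a tuple $a=(a_1,\dots,a_K)$ of generators. With $V$ uniform on $[0,1]^K$, define

$$\Phi(a)=\mathbb E\big[G(a_1(V_1),\dots,a_K(V_K))\big].$$

Let $\mathcal S_k$ be the set of nondecreasing maps $s:[0,1-\epsilon_k]\to[0,\epsilon_k]$. Let $\mathcal A_k$ consist of the generators

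$$a_k(v)=\begin{cases}q_k(v+s(v)),&v<1-\epsilon_k,\\ \tau,&v\ge1-\epsilon_k,\end{cases}\qquad s\in\mathcal S_k,\ \tau\in I_k,\tag{5}$$

and let $\mathcal A=\prod_k\mathcal A_k$. The shift $s$ skips a fraction $\epsilon_k$ of the nominal outcomes, and the skipped mass is placed at $\tau$. Recording these two choices separately replaces the budget constraint in (4) by a lattice.

**Lemma 1** *The set $\mathcal A$ is closed under pointwise $\vee$ and $\wedge$. Under (A1), (3), and (4), we have $\sup_{\mathbb P\in\mathcal D}\mathbb E_{\mathbb P}[g(\xi)]=\sup_{a\in\mathcal A}\Phi(a)$.*

*Proof:* Deferred to Appendix A. ■

## 2.2 Equivalent Reformulation

The reformulation divides the cost among the blocks. An *allocation* is a tuple $h$ of bounded Borel functions $h_k:[0,1]^K\times I_k\to\mathbb R$ such that

$$\sum_{k=1}^K h_k(v,t_k)\ge G(t)\qquad\forall v\in[0,1]^K,\ t\in I.\tag{6}$$

Let $\mathcal H(G)$ be the set of allocations. Let $\bar h_k(v_k,r)$ be the integral of $h_k(v,r)$ over all coordinates of $v$ other than $v_k$. For every profile $a$, Fubini's theorem and (6) give

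$$\Lambda(h,a):=\sum_{k=1}^K\int_0^1\bar h_k(v,a_k(v))\,dv=\mathbb E\Big[\sum_{k=1}^K h_k(V,a_k(V_k))\Big]\ge\Phi(a).\tag{7}$$

We call an allocation *regular* if $|h_k|\le3M$ and $|h_k(v,r)-h_k(v,r')|\le\omega(|r-r'|)$ for all $k,v,r,r'$. Regular allocations form a convex set. Two lemmas prepare the main result.

**Lemma 2** *For profiles $a^1\le\dots\le a^J$, there is a regular allocation $h$ with $\Lambda(h,a^j)=\Phi(a^j)$ for all $j$. If each $I_k$ is of the form $\{0,\dots,N_k\}$ and all generators $a_k^j$ are nondecreasing, then $h$ can also be chosen so that every difference $\bar h_k(v,r)-\bar h_k(v,r-1)$ is nonincreasing in $v$.*

*Proof:* Deferred to Appendix B. ■

**Lemma 3** *Let $\mathcal B$ be a nonempty set of profiles in which every sequence has a pointwise convergent subsequence. Let $\mathcal R$ be a convex set of regular allocations, and let $\theta\in\mathbb R$. Suppose that for every finite list $a^1,\dots,a^J\in\mathcal B$, with repetitions allowed, some $h\in\mathcal R$ satisfies $\sum_j\Lambda(h,a^j)\le J\theta$. Then $\inf_{h\in\mathcal R}\sup_{a\in\mathcal B}\Lambda(h,a)\le\theta$.*

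*Proof:* Deferred to Appendix C. ■

**Theorem 1** *Suppose that (A1) holds and that $\mathcal D$ is given by (3) and (4). Then*

$$\sup_{\mathbb P\in\mathcal D}\mathbb E_{\mathbb P}[g(\xi)]=\inf_{h\in\mathcal H(G)}\ \sum_{k=1}^K\big\{T_k(\bar h_k)+W_k(\bar h_k)\big\},\tag{8}$$

*where the tail term and the worst-case term of block $k$ are*

$$T_k(\bar h_k)=\sup_{s\in\mathcal S_k}\int_0^{1-\epsilon_k}\bar h_k\big(v,q_k(v+s(v))\big)\,dv,\qquad W_k(\bar h_k)=\sup_{\tau\in I_k}\int_{1-\epsilon_k}^1\bar h_k(v,\tau)\,dv.$$

*Proof:* Let $\theta$ be the left side of (8), so that $\theta=\sup_{\mathcal A}\Phi$ by Lemma 1. The parameters $s$ and $\tau$ in (5) are chosen separately, and separately for each block. Hence the objective in (8) equals $\sup_{a\in\mathcal A}\Lambda(h,a)$, which is at least $\theta$ by (7).

For the reverse inequality, take any $a^1,\dots,a^J\in\mathcal A$. For each $k$ and $v$, sort the numbers $a_k^1(v),\dots,a_k^J(v)$ into $b_k^1(v)\le\dots\le b_k^J(v)$. Equivalently,

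$$b^j=\bigwedge_{C\subseteq\{1,\dots,J\},\ |C|=j}\ \bigvee_{i\in C}a^i,$$

so $b^j\in\mathcal A$ by Lemma 1. Let $h$ be the allocation that Lemma 2 provides for $b^1\le\dots\le b^J$. Then

$$\sum_j\Lambda(h,a^j)=\sum_j\Lambda(h,b^j)=\sum_j\Phi(b^j)\le J\theta.\tag{9}$$

The first equality holds because sorting does not change $\sum_j\bar h_k(v,a_k^j(v))$ for any $k$ and $v$. The second is Lemma 2, and the inequality holds because $b^j\in\mathcal A$.

Each generator (5) is nondecreasing on $[0,1-\epsilon_k)$, is constant elsewhere, and takes values in the compact set $I_k$. By Helly's selection theorem, every sequence in $\mathcal A$ has a pointwise convergent subsequence. Lemma 3, applied with (9) to the set of all regular allocations, shows that the right side of (8) is at most $\theta$. ■

**Remark 1** *Let $K=1$ and let $g$ be any bounded measurable cost. Then (A1) holds with $u_1=g$ and $G(t)=t$. Constraint (6) reads $h_1(v,t)\ge t$, so $h_1(v,t)=t$ is optimal. The suprema are attained at $s\equiv\epsilon_1$ and $\tau=\max I_1$. Thus (8) equals*

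$$\int_{\epsilon_1}^1q_1(w)\,dw+\epsilon_1\operatorname{ess\,sup}g.$$

*This is (2) if $d_1<2$, and the essential supremum if $d_1\ge2$.*

**Remark 2** *The objective in (8) is convex in $h$, and (6) is linear in $(h,G)$. Suppose that $X$ is convex and $Q(x,\xi)=G_x(u_1(\xi_1),\dots,u_K(\xi_K))$ satisfies (A1), with scores independent of $x$ and $G_x(t)$ convex in $x$. Then Theorem 1 turns RTSP into one convex minimization over $(x,h)$.*

**Remark 3** *For many blocks, tractability requires some restriction on $G$. Take $\Omega_k=\{0,1\}$, uniform nominal laws, $\epsilon_k=\epsilon\in(0,1/2]$, and $g(\xi)=\sum_{ij\in E}|\xi_i-\xi_j|$ for a graph with edge set $E$. If $\mathbb P_k\{1\}=1/2+\epsilon y_k$ with $y_k\in[-1,1]$, then $\mathbb E[g]=|E|/2-2\epsilon^2\sum_{ij\in E}y_iy_j$. Maximizing this expression is Max-Cut.*

## 2.3 Tractability Analysis

In this subsection, we ask which sets can replace (4). Let $\Omega_k=I_k=\{0,\dots,N_k\}$ with $N_k\ge1$, let $g=G$, and let $\mathcal D_k$ be any nonempty compact convex set of distributions.

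We identify $\mathbb P_k$ with its tail vector $z_k$, where $z_{k,r}=\mathbb P_k\{\xi_k\ge r\}$ for $r=1,\dots,N_k$. Let $B_k$ be the set of tail vectors of $\mathcal D_k$. Put

$$B=\prod_kB_k,\qquad Z=\{z:\ 1\ge z_{k,1}\ge\dots\ge z_{k,N_k}\ge0\ \ \forall k\},\qquad \sigma_k(\Delta)=\max_{z_k\in B_k}\Delta^\top z_k.$$

Thus $\sigma_k(\Delta)$ is the worst-case expectation of the one-block cost that vanishes at $0$ and has increments $\Delta$. We call $\mathcal D_k$ *complementary* if $\sigma_k$ is supermodular on $\mathbb R^{N_k}$. Complementary sets need not be lattices, but they have the following exchange property.

**Lemma 4** *If every $\mathcal D_k$ is complementary, then for all $z,z'\in B$ there are $z^+,z^-\in B$ with $z^+\ge z\vee z'$ and $z^++z^-=z+z'$.*

*Proof:* Deferred to Appendix D. ■

Each $z\in Z$ is simulated by the nondecreasing generators $a_k^z(v)=\#\{r:v>1-z_{k,r}\}$. The map $z\mapsto a^z$ preserves $\vee$ and $\wedge$. We write $\Phi(z)$ and $\Lambda(h,z)$ for $\Phi(a^z)$ and $\Lambda(h,a^z)$. Since $a_k^z(v)\ge r$ exactly when $v>1-z_{k,r}$,

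$$\Lambda(h,z)=\Lambda(h,0)+\sum_{k,r}\psi_{k,r}(z_{k,r}),\qquad \psi_{k,r}(p):=\int_{1-p}^1\big[\bar h_k(v,r)-\bar h_k(v,r-1)\big]dv.\tag{10}$$

Let $\mathcal R_c$ be the convex set of regular allocations for which every $\psi_{k,r}$ is convex. The allocation in the second part of Lemma 2 belongs to $\mathcal R_c$.

**Theorem 2** *Consider finite supports and compact convex sets $\mathcal D_k$ as above.*

*(i) If every $\mathcal D_k$ is complementary and $G$ is supermodular, then*

$$\max_{\mathbb P\in\mathcal D}\mathbb E_{\mathbb P}[G(\xi)]=\inf_{h\in\mathcal H(G)}\ \sum_{k=1}^K\max_{z_k\in B_k}\int_0^1\bar h_k(v,a_k^z(v))\,dv,\tag{11}$$

*and the infimum may be restricted to $\mathcal R_c$.*

*(ii) Fix a set $\mathcal D_0$ that is not complementary, and let $\mathcal D_k=\mathcal D_0$ for all $k$. Then (11) fails for some supermodular $G$ with $K=6$. Moreover, there is $\kappa>0$ such that approximating the left side of (11) within additive error $\kappa\bar M$ is NP-hard. Here the input consists of $K$, a cost $G$ listed as a sum of rational-valued supermodular functions of at most two variables, and a bound $\bar M\ge\max|G|$.*

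*Proof:* We prove (i) here and (ii) in Appendix E. Let $\theta=\max_B\Phi$. The objective in (11) is $\max_{z\in B}\Lambda(h,z)$, which is at least $\theta$ by (7).

Take any $z^1,\dots,z^J\in B$. Consider the lists $(y^1,\dots,y^J)\in B^J$ such that

$$\sum_j\chi(y^j_{k,r})\ge\sum_j\chi(z^j_{k,r})$$

for all $k,r$ and all continuous convex $\chi:[0,1]\to\mathbb R$. These lists form a nonempty compact set. Choose one that maximizes $\sum_j(\mathbf 1^\top y^j)^2$.

Suppose that two of its members $y,y'$ are incomparable, and replace them by the points $y^+,y^-$ of Lemma 4. In each coordinate, the two values keep their sum and move weakly apart, so the list remains admissible. Also,

$$\mathbf 1^\top y^+\ge\mathbf 1^\top(y\vee y')>\max\{\mathbf 1^\top y,\mathbf 1^\top y'\},$$

so the sum of squares strictly increases. This is a contradiction. After relabeling, therefore, $y^1\le\dots\le y^J$.

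Lemma 2 now gives $h\in\mathcal R_c$ with

$$\sum_j\Lambda(h,z^j)\le\sum_j\Lambda(h,y^j)=\sum_j\Phi(y^j)\le J\theta,$$

where the first inequality uses (10) and the convexity of each $\psi_{k,r}$. By Helly's theorem, Lemma 3 applies to $\{a^z:z\in B\}$ and $\mathcal R_c$, and it completes the proof. ■

The next proposition places familiar sets on the two sides of Theorem 2. Let $\mathcal D_0$ be a nonempty compact convex set of distributions on $\{0,\dots,N_0\}$, and let $\rho(f)=\max_{\mathbb P\in\mathcal D_0}\mathbb E_{\mathbb P}[f]$. We say that $\rho$ is a *Choquet integral* if $\rho(f)=\int_0^\infty\rho(1_{\{f>y\}})\,dy$ for all $f\ge0$.

**Proposition 1**

*(i) $\mathcal D_0$ is complementary under every ordering of its support if and only if $\rho$ is a Choquet integral. In particular, every $L^1$ ball is complementary.*

*(ii) Let $N_0\ge2$ and let $\mathbb P^0$ have full support. For all sufficiently small positive radii, the type-1 Wasserstein ball around $\mathbb P^0$ is not complementary. The same holds for the $\varphi$-divergence ball whenever $\varphi$ is finite and strictly convex on $(0,\infty)$ and $\varphi(1)=0$.*

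*Proof:* Deferred to Appendix F. ■

Theorem 2 also applies to identically distributed blocks, the structure studied for Wasserstein balls in [13].

**Proposition 2 (Identically distributed blocks)** *Let $\mathcal D_0$ be complementary and $G$ supermodular. Let $G^{\rm sym}$ be the average of $G$ over all permutations of its arguments. Then*

$$\max_{\mathbb P\in\mathcal D_0}\mathbb E_{\mathbb P^{\otimes K}}[G]=\max_{\mathbb P_1,\dots,\mathbb P_K\in\mathcal D_0}\mathbb E_{\mathbb P_1\otimes\dots\otimes\mathbb P_K}[G^{\rm sym}],$$

*so this value is given by (11) with $G^{\rm sym}$ in place of $G$.*

*Proof:* Deferred to Appendix G. ■

# 3 Solution Approaches

In this section, we turn the reformulation into a sample average approximation (SAA) algorithm. We keep the setting of Section 2.3 and put $N=\sum_kN_k$. Let $G_x(\xi)=c^\top x+Q(x,\xi)$, let $\Phi_x$ be the corresponding function $\Phi$, and let $F(x)=\max_B\Phi_x$ be the objective of RTSP. We assume the following.

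**(A2)** The set $X\subset\mathbb R^n$ is compact and convex, with diameter at most $D$. The function $G_x(\xi)$ is supermodular in $\xi$, convex in $x$, and bounded in absolute value by $M$. Every $\mathcal D_k$ is complementary. Oracles return Euclidean projections onto $X$, maximizers of linear functions over each $B_k$, and the value of $G_x(\xi)$ together with an $x$-subgradient of norm at most $L$.

Here $M$ denotes a bound that is uniform in $x$. For an $L^1$ ball, the linear maximization oracle amounts to sorting.

## 3.1 Approximation Properties of the SAA Problem

Fix an integer $m\ge1$, and let $Z_m=Z\cap m^{-1}\mathbb Z^N$. Define

$$\mathcal W=\{w:\ -2M\le w_{k,r,1}\le\dots\le w_{k,r,m}\le2M\ \ \forall k,r\}.$$

For $w\in\mathcal W$, let $\psi^w_{k,r}$ be the convex piecewise linear function that vanishes at $0$ and has slope $w_{k,r,j}$ on $[(j-1)/m,j/m]$. Put $\psi^w_k(z_k)=\sum_r\psi^w_{k,r}(z_{k,r})$ and $\psi^w=\sum_k\psi_k^w$, and define

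$$H(x,w)=\max_{y\in Z_m}\{\Phi_x(y)-\psi^w(y)\}+\sum_k\max_{z_k\in B_k}\psi_k^w(z_k).\tag{12}$$

**Proposition 3** *Under (A2), $|\min_{w\in\mathcal W}H(x,w)-F(x)|\le4MN/m$ for every $x\in X$.*

*Proof:* The outcomes simulated by $a^z$ and $a^y$ differ with probability at most $\|z-y\|_1$. Hence $\Phi_x$ is $2M$-Lipschitz in the $\ell_1$ norm, as is $\psi^w$. Take $z\in B$ with $\Phi_x(z)=F(x)$ and round it down to $y\in Z_m$. Then

$$H(x,w)\ge\Phi_x(y)-\psi^w(y)+\psi^w(z)\ge F(x)-4MN/m.$$

Conversely, for $\eta>0$, Theorem 2(i) gives $h\in\mathcal R_c$ with $\max_B\Lambda(h,\cdot)\le F(x)+\eta$. The functions $\psi_{k,r}$ in (10) are convex and $2M$-Lipschitz, so their interpolants on the grid correspond to some $w\in\mathcal W$. By (7) and (10), the first term of (12) is at most $\Lambda(h,0)$. Since $\psi^w_{k,r}\le\psi_{k,r}+2M/m$, we obtain $H(x,w)\le F(x)+\eta+2MN/m$. Let $\eta\to0$. ■

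Draw independent copies $V^1,\dots,V^S$ of $V$. Let $H^S$ be (12) with $\Phi_x$ replaced by

$$\Phi_x^S(y)=\frac1S\sum_{i=1}^SG_x\big(a_1^y(V_1^i),\dots,a_K^y(V_K^i)\big).$$

On $Z_m$, this function depends on the samples only through the integers $\lceil mV^i_k\rceil$.

**Proposition 4** *Assume (A2), and let $\delta>0$ and $\beta\in(0,1)$. Let $m=\lceil32MN/\delta\rceil$ and*

$$S=\Big\lceil2(24M/\delta)^2\big[N\log(m+1)+n\log(1+48LD/\delta)+\log(2/\beta)\big]\Big\rceil.$$

*With probability at least $1-\beta$, we have $|\min_{w\in\mathcal W}H^S(x,w)-F(x)|\le\delta/4$ for all $x\in X$.*

*Proof:* Put $\eta=\delta/24$. The set $X$ has an $(\eta/L)$-net with at most $(1+2LD/\eta)^n$ points, and $|Z_m|\le(m+1)^N$. For fixed $(x,y)$, Hoeffding's inequality bounds the probability of $|\Phi^S_x(y)-\Phi_x(y)|>\eta$ by $2\exp(-S\eta^2/(2M^2))$. Both functions are $L$-Lipschitz in $x$. A union bound therefore gives $|\Phi^S_x(y)-\Phi_x(y)|\le3\eta=\delta/8$ on $X\times Z_m$ with probability at least $1-\beta$. Proposition 3 adds at most $\delta/8$. ■

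## 3.2 The SAA Algorithm

We use the following result [22]: a supermodular function on the ideals of a given partial order with $P$ elements can be maximized with a number of evaluations and arithmetic operations polynomial in $P$.

**SAA Algorithm.**

1. Choose $m$ and $S$ as in Proposition 4, and draw the samples.
2. Minimize $H^S$ over $X\times\mathcal W$ to accuracy $\delta/2$ by the projected subgradient method. Compute each of the $K+1$ maxima in $H^S$ by supermodular maximization.
3. Return $\hat x$ and $\hat\theta=H^S(\hat x,\hat w)$, where $(\hat x,\hat w)$ is the point found in Step 2.

**Theorem 3** *Under (A2), with probability at least $1-\beta$, the algorithm returns $\hat x\in X$ and $\hat\theta$ such that*

$$F(\hat x)\le\min_XF+\delta,\qquad |\hat\theta-\min_XF|\le\delta.$$

*The number of arithmetic operations and oracle calls is polynomial in $n$, $N$, $M/\delta$, $LD/\delta$, and $\log(1/\beta)$.*

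*Proof:* On the event in Proposition 4,

$$\min_XF\le F(\hat x)\le\hat\theta+\delta/4\le\min H^S+3\delta/4\le\min_XF+\delta,$$

which gives both error bounds. We now bound the work.

First, $\Phi_x^S$ is supermodular on $Z_m$, because $y\mapsto a^y$ preserves $\vee$ and $\wedge$. Subtracting the separable function $\psi^w$ preserves supermodularity. The sets $\{(k,r,j):1\le j\le my_{k,r}\}$, for $y\in Z_m$, are the ideals of a partial order with $Nm$ elements. Hence the first maximum in $H^S$ takes polynomial work.

Second, write $\psi^w_{k,r}(p)=\max_j\{w_{k,r,j}\,p-b_{k,r,j}\}$ in terms of its affine pieces. Exchanging the two maxima gives

$$\max_{z_k\in B_k}\psi^w_k(z_k)=\max_{j\in\{1,\dots,m\}^{N_k}}\Big\{\sigma_k(w_{k,1,j_1},\dots,w_{k,N_k,j_{N_k}})-\sum_rb_{k,r,j_r}\Big\}.\tag{13}$$

The expression in braces is supermodular in $j$, because $\sigma_k$ is supermodular and the slopes are nondecreasing. Hence (13) also takes polynomial work. The linear oracle, called at an optimal $j$, returns a maximizer $z_k$.

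Third, $\psi^w$ is linear in $w$. Thus $H^S$ is convex in $(x,w)$, and the maximizers just found yield a subgradient. Its $x$-part has norm at most $L$, and each entry of its $w$-part has absolute value at most $1/m$. In the variables $(x/D,w/M)$, the squared diameter of the feasible set is at most $1+16Nm$, and the squared norm of the subgradient is at most $L^2D^2+M^2N/m$. After $T$ steps, the error of the projected subgradient method is at most the diameter times the subgradient bound divided by $\sqrt T$ [4, Theorem 3.2]. Therefore

$$T=\big\lceil4(1+16Nm)(L^2D^2+M^2N/m)/\delta^2\big\rceil$$

steps suffice. ■

## 3.3 Discussion of General Sample Spaces

The algorithm extends to the setting of Theorem 1 when the scores do not depend on $x$. Cover $I_k$ by at most $1+\operatorname{diam}(I_k)/\eta$ closed intervals of length $\eta$. Let $I_k'$ consist of the largest point of $I_k$ in each interval that meets $I_k$. The map $\pi_k(r)=\min\{r'\in I_k':r'\ge r\}$ moves points by at most $\eta$.

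The image of $\nu_k$ under $\pi_k$ has quantile function $\pi_k\circ q_k$. Consequently, the generators (5) for the $L^1$ ball on $I_k'$ around that image are exactly the maps $\pi_k\circ a_k$ with $a_k\in\mathcal A_k$. By Lemma 1, the two worst-case expectations differ by at most $\omega(\eta)$.

Suppose now that every $G_x$ is $L'$-Lipschitz in the scores for the supremum norm, and that the rounded nominal probabilities are available. Take $\eta=\delta/L'$. By Proposition 1(i), Theorem 3 applies to the rounded problem and solves the original one within $3\delta$. The total support size is at most $\sum_k(1+L'\operatorname{diam}(I_k)/\delta)$.

# 4 Illustrative Examples

## 4.1 Risk-Averse Lot-Sizing Problem

Consider the lot-sizing model of [12] with independent bounded demands $\xi_k\ge0$, and add selling prices $p_k$. Production $y_k$, inventory $i_k$, and outsourcing $o_k$ have nonnegative unit costs $c^y_k$, $c^i_k$, and $c^o_k$. Given setups $x_k$ and capacities $C_k$,

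$$Q(x,\xi)=\min_{y,i,o\ge0}\Big\{\sum_k(c^y_ky_k+c^i_ki_k+c^o_ko_k-p_k\xi_k):\ i_{k-1}+y_k+o_k-i_k=\xi_k,\ y_k\le C_kx_k,\ i_0=i_K=0\Big\}.$$

This function is in general neither separable nor monotone in $\xi$. Linear programming duality gives

$$Q(x,\xi)=\max_\lambda\Big\{\sum_k\big[(\lambda_k-p_k)\xi_k-C_kx_k(\lambda_k-c_k^y)^+\big]:\ \lambda_k\le c_k^o,\ \lambda_{k+1}-\lambda_k\le c_k^i\Big\}.$$

The dual feasible set is a lattice, and the dual objective is supermodular in $(\lambda,\xi)$. Taking the join and meet of optimal solutions shows that $Q(x,\cdot)$ is supermodular. It is also finite and polyhedral on $\xi\ge0$, and hence continuous.

Thus Theorem 1 applies, and Section 3 evaluates any fixed setup plan to additive error $\delta$ with polynomial work. Theorem 3 does not cover optimization over binary setups. Other supermodular recourse functions are identified in [15].

## 4.2 Risk-Averse Newsvendor Problem with Pooled Demand

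This example measures the cost of ignoring independence. Let $\Omega_k=\{0,1\}$, let each nominal law be concentrated at $0$, and let $\epsilon_k=\epsilon\in(0,1/2)$. With a stock of $2\epsilon K$, the shortage is $g(\xi)=(\sum_k\xi_k-2\epsilon K)^+$. By Hoeffding's inequality, the exact value (8) is at most $Ke^{-2\epsilon^2K}$.

Any joint $L^1$ ball around the nominal law that contains (3) has $d/2\ge1-(1-\epsilon)^K$. Formula (2) therefore returns at least $(1-(1-\epsilon)^K)(1-2\epsilon)K$. Keeping only the marginal constraints returns at least $\epsilon(1-2\epsilon)K$, since all demands may then equal $1$ together with probability $\epsilon$. Both relaxations grow linearly in $K$, whereas the exact value tends to zero.

# 5 Conclusions

In this paper, we extended the reformulation of Jiang and Guan from one $L^1$ ball to products of such balls under supermodular costs. On finite ordered supports, complementarity determines which compact convex sets admit this extension. Complementary sets yield an exact convex reformulation and, with a convex first stage and suitable oracles, a polynomial additive approximation scheme. Every other set yields an NP-hard problem. Integer first-stage decisions and the practical performance of the algorithm remain to be studied.

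# Appendix A Proof of Lemma 1

*Proof:* The sets $\mathcal S_k$ and $I_k$ are closed under $\vee$ and $\wedge$, and $q_k$ is nondecreasing. This gives the first claim. For the second, we omit the index $k$ when working in one block.

First, let $f$ be a density in (4). Then $\int\min\{f,f^0\}\,d\mu\ge1-\epsilon$. Scaling down gives $0\le f'\le\min\{f,f^0\}$ with integral $1-\epsilon$. Hence the law of $u$ under $f$ is $\nu'+\epsilon\nu''$, where $\nu'\le\nu$ has mass $1-\epsilon$ and $\nu''$ is a probability measure on the range of the score.

Let $\lambda=d\nu'/d\nu\in[0,1]$, and put

$$R(w)=\int_0^w\lambda(q(w'))\,dw',\qquad R^{-1}(v)=\min\{w\in[0,1]:R(w)\ge v\}\quad(0\le v\le1-\epsilon).$$

The function $R$ is nondecreasing and 1-Lipschitz, and $R(R^{-1}(v))=v$. Thus $s(v)=R^{-1}(v)-v$ is nondecreasing, with $s(0)=0$ and $s(1-\epsilon)\le\epsilon$. The map $R^{-1}$ sends Lebesgue measure to $\lambda(q(w))\,dw$, and $q$ sends that measure to $\nu'$.

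It follows that the law of $u$ is the mixture, over $\tau\sim\nu''$, of the laws generated by (5). Mixing independently across blocks gives $\mathbb E_{\mathbb P}[g]\le\sup_{\mathcal A}\Phi$.

Second, fix a generator (5). The map $v\mapsto v+s(v)$ is increasing and does not decrease distances, so its image of Lebesgue measure is dominated by Lebesgue measure. The first branch of (5) therefore generates a measure $\nu'\le\nu$ of mass $1-\epsilon$. Let $\lambda=d\nu'/d\nu\in[0,1]$.

Since $\tau$ is in the essential range of $u$, for every $\eta>0$ there is a probability density $f^\eta$ supported on $\{|u-\tau|\le\eta\}$. The density $f=\lambda(u)f^0+\epsilon f^\eta$ satisfies $\|f-f^0\|_1\le2\epsilon\le d$. Under $f$, the score can be coupled with the output of the generator so that they differ by at most $\eta$. Doing this independently in every block gives $\mathbb P\in\mathcal D$ with $\mathbb E_{\mathbb P}[g]\ge\Phi(a)-\omega(\eta)$. Let $\eta\to0$. ■

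# Appendix B Proof of Lemma 2

*Proof:* Fix $v\in[0,1]^K$. Let $t^j=(a_k^j(v_k))_k$ for $1\le j\le J$, and let $t^0$ and $t^{J+1}$ be the least and greatest points of $I$. In phase $j=0,\dots,J$, move from $t^j$ to $t^{j+1}$ by raising coordinates $1,\dots,K$ in turn. This gives a path $p^0\le p^1\le\cdots$ that contains every $t^j$. Let $L_k$ be the set of steps assigned to coordinate $k$, and define

$$h_k(v,r)=\frac{G(t^0)}K+\sum_{l\in L_k}\Big[G(p_k^{l+1}\wedge r,\ p^l_{-k})-G(p_k^l\wedge r,\ p^l_{-k})\Big],\tag{14}$$

where $p_{-k}$ denotes the coordinates other than $k$. This function is Borel in $(v,r)$.

*Feasibility and tightness.* For $t\in I$,

$$G(t)-G(t^0)=\sum_l\big[G(p^{l+1}\wedge t)-G(p^l\wedge t)\big].$$

For $l\in L_k$, this summand is the summand of (14) at $r=t_k$, except that the other coordinates are $p^l_{-k}\wedge t_{-k}\le p^l_{-k}$. By increasing differences, it is no larger. This proves (6).

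If $t$ lies on the path, then for each $l$ either $t\ge p^{l+1}$ and the two summands coincide, or $t\le p^l$ and both vanish. Hence (6) is an equality at each $t^j$. Taking expectations gives $\Lambda(h,a^j)=\Phi(a^j)$.

*Regularity.* For $r<r'$, the difference $h_k(v,r')-h_k(v,r)$ is a sum of increments of $G$ in coordinate $k$. They are taken over the nonempty intervals $[p_k^l,p_k^{l+1}]\cap[r,r']$, which subdivide $[r,r']$. Increasing differences and telescoping give

$$G(r',t^0_{-k})-G(r,t^0_{-k})\le h_k(v,r')-h_k(v,r)\le G(r',t^{J+1}_{-k})-G(r,t^{J+1}_{-k}).$$

Thus the difference is at most $\omega(r'-r)$ in absolute value. Since $h_k(v,t_k^0)=G(t^0)/K$, we also have $|h_k|\le3M$.

*Monotonicity.* Under the additional hypotheses, coordinate $k$ passes from below $r$ to at least $r$ in phase $j=\#\{i:a_k^i(v_k)<r\}$. This index is nonincreasing in $v_k$. By (14),

$$h_k(v,r)-h_k(v,r-1)=G(t^{j+1}_{<k},r,t^j_{>k})-G(t^{j+1}_{<k},r-1,t^j_{>k}).$$

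For fixed $v_{-k}$, the right side depends on $v_k$ only through $j$, and it is nondecreasing in $j$. It is therefore nonincreasing in $v_k$. Integrating over $v_{-k}$ finishes the proof. ■

# Appendix C Proof of Lemma 3

*Proof:* Define the pseudometric $\varrho(a,a')=\sup_{h\in\mathcal R}|\Lambda(h,a)-\Lambda(h,a')|$. Regularity gives

$$\varrho(a,a')\le\sum_k\int_0^1\omega(|a_k(v)-a'_k(v)|)\,dv.$$

By dominated convergence, pointwise convergent sequences are $\varrho$-Cauchy. Hence $\mathcal B$ is totally bounded. Fix $\eta>0$ and a finite $\eta$-net $b^1,\dots,b^P\in\mathcal B$.

Suppose that the convex set $\{(\Lambda(h,b^i))_{i\le P}:h\in\mathcal R\}$ misses the open orthant $\{y:y_i<\theta+\eta\ \forall i\}$. Separation gives a probability vector $\pi$ with $\sum_i\pi_i\Lambda(h,b^i)\ge\theta+\eta$ for all $h\in\mathcal R$. Since $|\Lambda|\le3KM$, a nearby rational probability vector satisfies the same inequality with $\eta/2$ in place of $\eta$. A list with these rational frequencies contradicts the hypothesis.

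Therefore some $h\in\mathcal R$ has $\Lambda(h,b^i)<\theta+\eta$ for all $i$, and so $\sup_{\mathcal B}\Lambda(h,\cdot)\le\theta+2\eta$. Let $\eta\to0$. ■

# Appendix D Proof of Lemma 4

*Proof:* The support function $\sigma=\sum_k\sigma_k$ of $B$ is supermodular. If the claim fails, the compact convex set $B\times B$ is disjoint from the closed convex set $\{((z\vee z')+y,\ (z\wedge z')-y):y\ge0\}$. Strict separation gives $\Delta^+,\Delta^-$ with

$$\sigma(\Delta^+)+\sigma(\Delta^-)<(\Delta^+)^\top(z\vee z')+(\Delta^-)^\top(z\wedge z')+(\Delta^+-\Delta^-)^\top y\qquad\forall y\ge0.$$

This forces $\Delta^+\ge\Delta^-$. In each coordinate $i$, set $(\Delta_i,\Delta_i')=(\Delta_i^+,\Delta_i^-)$ if $z_i\ge z_i'$, and $(\Delta_i,\Delta_i')=(\Delta_i^-,\Delta_i^+)$ otherwise. Then $\Delta\vee\Delta'=\Delta^+$ and $\Delta\wedge\Delta'=\Delta^-$. At $y=0$, the right side above equals

$$\Delta^\top z+(\Delta')^\top z'\le\sigma(\Delta)+\sigma(\Delta')\le\sigma(\Delta^+)+\sigma(\Delta^-),$$

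which is a contradiction. ■

# Appendix E Proof of Theorem 2(ii)

*Proof:* Let $B_0$ be the set of tail vectors of $\mathcal D_0$, let $\sigma$ be its support function, and let $e_r$ be the $r$th unit vector. Since $\sigma$ is not supermodular, there are $\Delta$, indices $r_1\ne r_2$, and $b_1,b_2>0$ such that

$$\gamma:=\sigma_{10}+\sigma_{01}-\sigma_{00}-\sigma_{11}>0,\qquad\text{where }\sigma_{\alpha\alpha'}=\sigma(\Delta+\alpha b_1e_{r_1}+\alpha'b_2e_{r_2}).$$

Define

$$\Gamma(\alpha,\alpha',z)=(\Delta+\alpha b_1e_{r_1}+\alpha'b_2e_{r_2})^\top z-\sigma_{00}-\Big(\sigma_{10}-\sigma_{00}-\frac\gamma2\Big)\alpha-\Big(\sigma_{01}-\sigma_{00}-\frac\gamma2\Big)\alpha'.$$

Its only nonlinear terms are $b_1\alpha z_{r_1}$ and $b_2\alpha'z_{r_2}$, so $\Gamma$ is supermodular. For $\alpha,\alpha'\in\{0,1\}$, substitution gives

$$\max_{z\in B_0}\Gamma(\alpha,\alpha',z)=\frac\gamma2\,|\alpha-\alpha'|.\tag{15}$$

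The set $B_0$ is not a singleton, since otherwise $\sigma$ would be linear. Hence some coordinate $z_{r_0}$ ranges over an interval $[\underline z,\overline z]$ with $\underline z<\overline z$.

*Reduction.* Given a graph with edge set $E$, orient the edges arbitrarily. Create one block for each vertex and one for each edge. Put

$$A_i=\frac{1_{\{\xi_i\ge r_0\}}-\underline z}{\overline z-\underline z},\qquad Y_e=(1_{\{\xi_e\ge r\}})_r,\qquad G(\xi)=\sum_{e=(i,j)\in E}\Gamma(A_i,A_j,Y_e).$$

The cost $G$ is a sum of one-variable terms and positive multiples of products of nondecreasing functions of two different variables. All these terms are supermodular.

By independence, $\mathbb E[G]=\sum_e\Gamma(\alpha_i,\alpha_j,z_e)$, where each $\alpha_i=\mathbb E[A_i]$ ranges freely over $[0,1]$. This expression is affine in each $\alpha_i$, so it has a maximizer with all $\alpha_i\in\{0,1\}$. By (15),

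$$\max_{\mathbb P\in\mathcal D}\mathbb E_{\mathbb P}[G]=\frac\gamma2\,\mathrm{maxcut}.\tag{16}$$

*Hardness.* Max-Cut is NP-hard to approximate within some constant factor [11], and $\mathrm{maxcut}\ge|E|/2$. Hence, for some $\eta>0$, estimating it within $\eta|E|$ is NP-hard.

Replace the finitely many constants in $\Gamma$ and $A_i$ by fixed nearby rationals. Choose them so that $b_1$, $b_2$, and $\overline z-\underline z$ stay positive and each edge term changes by at most $\eta\gamma/8$. The new cost is supermodular and bounded in absolute value by $\bar M=C|E|$ for a fixed rational $C$. Put $\kappa=\eta\gamma/(8C)$. By (16), an estimate within $\kappa\bar M$ determines the maximum cut within $\eta|E|/2$.

*Failure of (11).* Apply the unrounded construction to a triangle. Then $K=6$, and (16) equals $\gamma$. Let $z^{10}$ and $z^{01}$ attain (15) at $(1,0)$ and $(0,1)$. Choose $z\in B$ with all $\alpha_i=1$ and all edge blocks equal to $z^{10}$. Choose $z'\in B$ with all $\alpha_i=0$ and all edge blocks equal to $z^{01}$. For every allocation $h$,

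$$\begin{aligned}
\Lambda(h,z)+\Lambda(h,z')&=\Lambda(h,z\vee z')+\Lambda(h,z\wedge z')\\
&\ge3\big[\Gamma(1,1,z^{10}\vee z^{01})+\Gamma(0,0,z^{10}\wedge z^{01})\big]\\
&\ge3\big[\Gamma(1,0,z^{10})+\Gamma(0,1,z^{01})\big]=3\gamma.
\end{aligned}$$

The three lines use (10), (7), and the supermodularity of $\Gamma$, respectively. Thus the right side of (11) is at least $3\gamma/2>\gamma$. ■

# Appendix F Proof of Proposition 1

*Proof:* The support function of the tail vectors is $\sigma(\Delta)=\rho(\sum_r\Delta_r1_{\{\xi\ge r\}})$. If $\sigma$ is supermodular, then

$$\sigma(\Delta)=\sum_r\Delta_r\sigma(e_r)\qquad\forall\Delta\ge0.\tag{17}$$

Indeed, supermodularity and $\sigma(0)=0$ give "$\ge$", and sublinearity gives "$\le$".

(i) Suppose that $\mathcal D_0$ is complementary under every ordering. Given $f\ge0$, order the support so that $f$ is nondecreasing. Then (17), applied to the increments of $f$, is the Choquet formula.

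Conversely, let $\rho$ be a Choquet integral. For all sets $A,A'$,

$$\rho(1_{A\cup A'})+\rho(1_{A\cap A'})=\rho(1_A+1_{A'})\le\rho(1_A)+\rho(1_{A'}).$$

Adding a constant and integrating over level sets gives $\rho(f\vee f')+\rho(f\wedge f')\le\rho(f)+\rho(f')$ for all $f,f'$.

We now pass to increments, as in the relation between L-convexity and multimodularity [17]. For $r<r'$ and $b,b'>0$, take $f=\sum_i\Delta_i1_{\{\xi\ge i\}}$ and $f'=f-b1_{\{\xi<r\}}+b'1_{\{\xi\ge r'\}}$. After adding $b$ to both sides, the last inequality becomes

$$\sigma(\Delta+b'e_{r'})+\sigma(\Delta+be_r)\le\sigma(\Delta)+\sigma(\Delta+be_r+b'e_{r'}).$$

Thus $\sigma$ is supermodular, whatever the ordering.

For an $L^1$ ball and $f\ge0$, Remark 1 gives

$$\rho(f)=\int_0^\infty\big[\min\{\mathbb P^0(f>y),1-\epsilon\}+\epsilon1_{\{\max f>y\}}\big]dy.$$

The integrand is $\rho(1_{\{f>y\}})$, so $\rho$ is a Choquet integral.

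(ii) By (17) with $\Delta=\mathbf 1$, a complementary set has a member that maximizes all tail probabilities at once. A Wasserstein ball of small radius $d>0$ has tail vectors $\{z:\|z-z^0\|_1\le d\}$. It has no such member when $N_0\ge2$.

For the divergence ball, extend $\varphi$ to $0$ by its limit. The divergence is lower semicontinuous and is positive on the boundary of the simplex. Hence, for small radii, all members of the ball have full support. Suppose that a member $\mathbb P$ maximizes every tail probability, and fix $r\in\{1,2\}$.

The ratio $d\mathbb P/d\mathbb P^0$ must be constant on $\{\xi<r\}$ and on $\{\xi\ge r\}$. Otherwise, averaging it on these two sets would preserve $z_r$ and strictly reduce the divergence, after which $z_r$ could be increased. So the ratio is constant on $\{\xi\ge1\}$ and on $\{0,1\}$, which gives $\mathbb P=\mathbb P^0$. But $\mathbb P^0$ does not maximize $z_1$ when the radius is positive, a contradiction. ■

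# Appendix G Proof of Proposition 2

*Proof:* The function $G^{\rm sym}$ is supermodular. Let $\Phi$ denote its expectation. Among the maximizers of $\Phi$ over $B$, choose $z$ with the largest $\mathbf 1^\top z$. Let $z'$ be obtained by permuting the blocks of $z$, so that $z'$ is also a maximizer.

Take $z^-\le z^+$ from Lemma 4, and take $h\in\mathcal R_c$ from Lemma 2 for this pair. By (7), (10), and the convexity of each $\psi_{k,r}$,

$$\Phi(z)+\Phi(z')\le\Lambda(h,z)+\Lambda(h,z')\le\Lambda(h,z^+)+\Lambda(h,z^-)=\Phi(z^+)+\Phi(z^-).$$

Hence $z^+$ is a maximizer. Since $z^+\ge z$, the choice of $z$ forces $z^+=z$, and so $z\ge z'$. The two vectors have the same sum, so $z=z'$.

As the permutation was arbitrary, all blocks of $z$ are equal to one distribution $\mathbb P$. Finally, $G$ and $G^{\rm sym}$ have the same expectation under every distribution of the form $\mathbb P^{\otimes K}$. ■
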